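# On the randomized complexity of feasibility problems with bounded cheap constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasibility problems with expensive and cheap constraints are considered. The cheap constraints define a compact set of covering dimension $d$ in $\mathbb R^n$, and the $p$th derivatives of the expensive constraints are Hölder continuous with exponent $\beta$. Let $\nu=p+\beta$. A randomized method is introduced that finds a point that is feasible with precision $\varepsilon$, or stationary for the infeasibility with tolerance $\gamma$, using an expected number

$$O\left(\gamma^{-\frac{\nu}{\nu-1}\cdot\frac{d}{d+2\nu}}+\log\log(1/\varepsilon)\right)$$

of evaluations of the expensive constraints. The method requires the smoothness constants and global minimizers of its models, and the constant in the bound depends on the dimension. When the cheap set is the unit cube and $n>(\nu+\sqrt\nu)/(\sqrt\nu-1)$, the first term is proved to be optimal, up to a constant factor, among all randomized algorithms. This holds even for a single inequality constraint without infeasible stationary points. In particular, the randomized complexity of finding a $\gamma$-stationary point of a function with Lipschitz gradient on $[0,1]^n$ is $\Theta(\gamma^{-2n/(n+4)})$ for every fixed $n\ge9$.

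**Key words:** Complexity, feasibility problem, high-order models, randomized algorithms, lower bounds.

**Mathematics Subject Classification:** 90C30, 90C60, 65K05, 68Q25.

## 1 Introduction

In applications of nonlinear equations and inequalities, the unknowns usually range over a bounded set that is known in advance. Parameters have physical limits, proportions lie in a simplex, and molecules are placed inside a container [12]. These requirements are inexpensive to check, whereas the remaining constraints may involve a costly simulation.

This is the setting of Birgin, Bueno, and Martínez [4]. They assume that the cheap constraints define a bounded set, and they count the evaluations of the expensive ones. Building on [5, 8, 11], they find a point that is approximately feasible, or $\gamma$-stationary for the norm of the residual, at a cost that grows like $\gamma^{-\nu/(\nu-1)}$. Here $\nu=p+\beta$ is the order of smoothness. Under a gradient-domination assumption with constant $\kappa$, their bound holds with $\kappa$ in the place of $\gamma$.

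The exponent $\nu/(\nu-1)$ is the familiar one of nonconvex optimization. For integer $\nu$ it is optimal when the dimension and the domain may grow as the tolerance decreases [7]. Related lower bounds for Gauss–Newton methods are given in [15]. These results leave open the cost of solving problems over a *given* bounded set.

For the minimization of a function with Lipschitz gradient on $[0,1]^n$, this question goes back to Vavasis [14]. He combined a grid with gradient descent and obtained the exponent $2n/(n+2)$. Bubeck and Mikulincer [6] reduced it to $2(n-1)/(n+1)$. In the plane the optimal exponent is $1/2$; see [6, 10, 14]. Trapping algorithms under higher-order smoothness are developed in [17], and deterministic second-order algorithms on a box are studied in [18]. To our knowledge, the order of the randomized complexity was not known for any $n\ge3$.

In this work, it is shown that the relevant exponent is

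$$\zeta(d)=\frac{\nu}{\nu-1}\cdot\frac{d}{d+2\nu}.$$

For a compact cheap set of covering dimension $d$, a randomized method that knows the smoothness constants and minimizes its models globally uses $O(\gamma^{-\zeta(d)}+\log\log(1/\varepsilon))$ evaluations in expectation (Theorem 3.1). For the cube $[0,1]^n$ with

$$n>\frac{\nu+\sqrt\nu}{\sqrt\nu-1},\tag{1}$$

every randomized algorithm needs at least a constant times $\gamma^{-\zeta(n)}$ evaluations, even under gradient domination (Theorem 3.2). The constants depend on the dimension. Condition (1) means $n\ge9$ for Lipschitz gradients and $n\ge7$ for Lipschitz Hessians.

The method combines Vavasis's grid with Aldous's random starting point for discrete local search [2]. Its models are those of Nesterov [13], taken to order $p$, and its last phase is a constructive form of Ekeland's principle [9]. The lower bound is the main part of the work. Hiding a random descending path is the classical approach [1, 2, 6, 16], and the way in which predictability is measured here comes from [3]. The difficulty is that smoothness forces a deep valley to be wide, and a wide valley can be followed with long steps. This is overcome with nested valleys, each of which carries the information needed to follow the next wider one.

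Section 2 describes the method and Section 3 gives the complexity results. The lower bound is proved in Section 4. Examples and final remarks are given in Sections 5 and 6.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the norms it induces, $\mathbb B(x,r)$ is the closed ball, and $v_+$ is the componentwise positive part. Throughout, $p\ge1$ is an integer, $\beta\in(0,1]$, and $\nu=p+\beta$.

## 2 Proposed algorithm

The problem is to find $x$ such that

$$h(x)=0,\qquad g(x)\le0,\qquad x\in\Omega,\tag{2}$$

where $\Omega\subset\mathbb R^n$ is the nonempty compact set defined by the cheap constraints. Write $F=(h,g)$. An *evaluation* at $x\in\Omega$ returns the Taylor polynomial $T_x$ of degree $p$ of $F$ at $x$. The infeasibility and its model are

$$\phi(y)=\|(h(y),g(y)_+)\|,\qquad M_x(y)=\|(T_x^h(y),T_x^g(y)_+)\|,$$

where $T_x^h$ and $T_x^g$ are the two blocks of $T_x$. Stationarity of a function $f$ on $\Omega$ is measured by its slope

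$$\operatorname{sl}f(x)=\limsup_{y\to x,\ y\in\Omega}\frac{(f(x)-f(y))_+}{\|y-x\|},$$

which is taken to be zero at isolated points. If $f$ is differentiable at $x$ and the cheap constraints satisfy Abadie's constraint qualification, the slope is the smallest norm of the gradient of the Lagrangian over multipliers satisfying the sign and complementarity conditions.

A point $x\in\Omega$ is an *$(\varepsilon,\gamma)$-solution* if $\phi(x)\le\varepsilon$ or $\operatorname{sl}\phi(x)\le\gamma$. This is the stopping criterion of [4], where the infeasibility is written as $\Phi=\phi^2/2$.

Let $L$ and $d$ be the constants in Assumptions A1 and A2 of the next section, and let $\varepsilon>0$ and $0<\gamma\le L$. Define

$$C_\nu=8+\frac{2^{\nu+3}}{1-2^{1-\nu}},\qquad r=\left(\frac{\gamma}{2C_\nu L}\right)^{\frac1{\nu-1}},\qquad \eta=r^{\frac{2\nu}{d+2\nu}}.$$

Then $r\le\eta\le1$. Let $Z$ be a maximal subset of $\Omega$ whose points are at mutual distances at least $\eta$. Every point of $\Omega$ is within distance $\eta$ of $Z$. Two points of $Z$ are *neighbors* if their distance is at most $3\eta$. For $z\in Z$, one evaluation determines

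$$m(z)=\min\{M_z(y):y\in\Omega\cap\mathbb B(z,\eta)\}$$

and a minimizer $y(z)$.

**Algorithm 2.1.**

**Step 1.** Draw $\lceil\sqrt{|Z|}\,\rceil$ points of $Z$ independently and uniformly. Let $z_0$ minimize $m$ among them, and set $v=m(z_0)$.

**Step 2.** Run Algorithm 2.2 from $y(z_0)$. As soon as an iterate $x$ satisfies $\phi(x)<v-3L\eta^\nu$, go to Step 3. If Algorithm 2.2 stops before this happens, go to Step 5.

**Step 3.** Choose $z_1\in Z\cap\mathbb B(x,\eta)$. By evaluating neighbors, compute the connected component $Z'$ of $z_1$ in $\{z\in Z:m(z)<v\}$. Let $z_2$ minimize $m$ on $Z'$.

**Step 4.** Run Algorithm 2.2 from $y(z_2)$ until it stops.

**Step 5.** Apply Algorithm 2.3 to the point at which Algorithm 2.2 stopped, and return the result.

**Algorithm 2.2.** Let $x\in\Omega$ be given.

**Step 1.** Compute a minimizer $y$ of $M_x$ on $\Omega\cap\mathbb B(x,r)$.

**Step 2.** If $M_x(y)>\phi(x)-2Lr^\nu$, stop at $x$. Otherwise, set $x\leftarrow y$ and go to Step 1.

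**Algorithm 2.3.** Let $x^0\in\Omega$ be given. Define $r_{-1}=r$ and $r_k=2^{1-k-\nu^k}r$ for $k\ge0$. Set $\sigma_0=0$ and $k\leftarrow0$.

**Step 1.** Set $\sigma_{k+1}=\sigma_k+8Lr_{k-1}^\nu/r_k$. Compute a minimizer $x^{k+1}$ of $M_{x^k}(y)+\sigma_{k+1}\|y-x^k\|$ on $\Omega\cap\mathbb B(x^k,r_k)$.

**Step 2.** If $r_k\le2\varepsilon/L$, return $x^{k+1}$. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

**Remark.** The minimizers above are global. This is more than is asked of the subproblems in [4], but it requires no further evaluations. The subproblems are convex when $p=1$ and $\Omega$ is convex.

## 3 Complexity results

**Assumption A1** *The function $F$ is $p$ times continuously differentiable and, for all $x,y\in\Omega$,*

$$\|F(y)-T_x(y)\|\le L\|y-x\|^\nu,\qquad \|F'(y)-T_x'(y)\|\le L\|y-x\|^{\nu-1},\qquad\|F'(x)\|\le L.$$

**Assumption A2** *There are $d>0$ and $C_\Omega>0$ such that, for every $\eta\in(0,1]$, any subset of $\Omega$ with mutual distances at least $\eta$ has at most $C_\Omega\eta^{-d}$ points.*

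Assumption A1 holds for some $L$ when the $p$th derivatives of $F$ are $\beta$-Hölder continuous on the convex hull of $\Omega$. It implies

$$|\phi(y)-M_x(y)|\le L\|y-x\|^\nu.\tag{3}$$

Assumption A2 is what is meant here by covering dimension $d$. It always holds with $d=n$, and it holds for compact subsets of smooth $d$-dimensional submanifolds.

By (3), each move of Algorithm 2.2 reduces $\phi$ by at least $Lr^\nu$. The point $x$ at which it stops satisfies

$$\phi(y)\ge\phi(x)-3Lr^\nu\quad\text{for all }y\in\Omega\cap\mathbb B(x,r).\tag{4}$$

**Lemma 3.1** *Suppose that Assumption A1 holds and that $x^0$ satisfies (4). Then Algorithm 2.3 returns an $(\varepsilon,\gamma)$-solution after at most $2+\log_\nu\log_2(2+L/\varepsilon)$ evaluations.*

*Proof:* The count follows from $r_k\le2^{1-\nu^k}$. Since $r_k^\nu/r_{k+1}=2^{\nu-(\nu-1)k}r^{\nu-1}$, we have $\sigma_k\le C_\nu Lr^{\nu-1}=\gamma/2$ for all $k$. We prove by induction that

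$$\phi(y)\ge\phi(x^k)-\sigma_k\|y-x^k\|-3Lr_{k-1}^\nu\quad\text{on }\Omega\cap\mathbb B(x^k,r_k).\tag{5}$$

For $k=0$ this is (4). The definition of $x^{k+1}$ and (3) give

$$\phi(x^{k+1})\le\phi(x^k)-\sigma_{k+1}\|x^{k+1}-x^k\|+Lr_k^\nu.$$

Together with (5), this yields $(\sigma_{k+1}-\sigma_k)\|x^{k+1}-x^k\|\le4Lr_{k-1}^\nu$, that is, $\|x^{k+1}-x^k\|\le r_k/2$. As $r_{k+1}\le r_k/2$, the minimality of $x^{k+1}$ and the triangle inequality give

$$M_{x^k}(y)\ge M_{x^k}(x^{k+1})-\sigma_{k+1}\|y-x^{k+1}\|\quad\text{on }\Omega\cap\mathbb B(x^{k+1},r_{k+1}).\tag{6}$$

By (3), inequality (5) follows for $k+1$.

Let $x=x^{k+1}$ be the returned point, and suppose that $\phi(x)>\varepsilon$. Put $b=(h(x),g(x)_+)$ and $\tilde b=(T_{x^k}^h(x),T_{x^k}^g(x)_+)$. Since $Lr^{\nu-1}\le\gamma/16$, we have $\|b-\tilde b\|\le Lr_k^\nu\le\gamma\varepsilon/(8L)$. In particular $\tilde b\ne0$, and

$$\|\nabla\phi(x)-\nabla M_{x^k}(x)\|=\left\|F'(x)^T\frac b{\|b\|}-T_{x^k}'(x)^T\frac{\tilde b}{\|\tilde b\|}\right\|\le\frac{2L\|b-\tilde b\|}{\|b\|}+Lr_k^{\nu-1}\le\frac\gamma2.$$

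By (6), the slope of $M_{x^k}$ at $x$ is at most $\gamma/2$. Hence $\operatorname{sl}\phi(x)\le\gamma$. □

**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold, $\varepsilon>0$, and $0<\gamma\le L$. Then Algorithm 2.1 always returns an $(\varepsilon,\gamma)$-solution. Its expected number of evaluations is at most*

$$C\,(L/\gamma)^{\zeta(d)}+\log_\nu\log_2(2+L/\varepsilon),$$

*where $C$ depends only on $n$, $\nu$, and $C_\Omega$.*

*Proof:* The first claim follows from Lemma 3.1. Write $e=L\eta^\nu$. By (3),

$$\phi(y(z))\le m(z)+e,\qquad m(z)\le\phi(y)+e\quad\text{for all }y\in\Omega\cap\mathbb B(z,\eta).\tag{7}$$

Step 2 starts with $\phi\le v+e$, so it makes at most $4(\eta/r)^\nu+1$ moves. If Step 3 is reached, then $m(z_1)<v-2e$, so $Z'$ is well defined.

Order $Z$ by increasing values of $m$, and let $N$ be the size of the sample. The $i$th point satisfies $m<v$ with probability at most $(1-i/|Z|)^N$. Thus the expected number of such points is at most $|Z|/(N+1)\le\sqrt{|Z|}$. A point has at most $7^n$ neighbors, including itself. The expected cost of Step 3 is therefore at most $7^n\sqrt{|Z|}$.

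All the iterates of Step 4 satisfy $\phi\le m(z_2)+e<v-e$. Assign to each of them a point of $Z$ within distance $\eta$, with $z_2$ assigned to the first one. By (7), the assigned points satisfy $m<v$. Consecutive ones are neighbors because $r\le\eta$, so they all belong to $Z'$. By (7) again, $\phi\ge m(z_2)-e$ throughout Step 4. Hence this step makes at most $2(\eta/r)^\nu$ moves.

Finally, $|Z|\le C_\Omega\eta^{-d}$ and $\eta^{-d/2}=(\eta/r)^\nu=(2C_\nu L/\gamma)^{\zeta(d)}$. □

The next condition is the gradient-domination assumption of [4], written in terms of the slope.

**Assumption A3** *There is $\kappa>0$ such that $\operatorname{sl}\phi(x)\ge\kappa$ whenever $x\in\Omega$ and $\phi(x)>0$.*

Under Assumption A3, Algorithm 2.1 with $\gamma=\kappa/2$ returns a point with $\phi\le\varepsilon$.

For the lower bound, a *randomized algorithm* is any measurable rule that chooses its evaluation points in $\Omega$, and its output, from the previous answers and a random seed. Let $\mathcal G(L,\gamma)$ be the class of $C^\infty$ functions $g:[0,1]^n\to\mathbb R$ with the following properties:

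- $\|\nabla g\|\le L$, and $\nabla^pg$ is $\beta$-Hölder continuous with constant $L$;
- $g$ takes both signs, and $\operatorname{sl}g\ge2\gamma$ wherever $g>0$.

For such a function, the problem $g(x)\le0$, $x\in[0,1]^n$, is feasible. It satisfies Assumptions A1–A3 with $d=n$ and $\kappa=2\gamma$.

**Theorem 3.2** *Suppose that (1) holds. There is $c>0$, depending only on $n$, $p$, and $\beta$, with the following property. Let $0<\gamma\le cL$, and consider a randomized algorithm that makes at most $c(L/\gamma)^{\zeta(n)}$ evaluations. Then, for some $g\in\mathcal G(L,\gamma)$, its output satisfies $g\le\gamma$ with probability at most $1/4$. This holds even if evaluations return the derivatives of all orders.*

The proof is given in Section 4. In the following corollary, *complexity* means the smallest worst-case expected number of evaluations among algorithms that always succeed.

**Corollary 3.1** *Let $\Omega=[0,1]^n$, where $n$ is fixed and satisfies (1). Let $\gamma/L$ be sufficiently small, and let $\log\log(2+L/\varepsilon)\le(L/\gamma)^{\zeta(n)}$. Each of the following tasks has complexity $\Theta((L/\gamma)^{\zeta(n)})$:*

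*(a) finding an $(\varepsilon,\gamma)$-solution of (2) under Assumption A1;*

*(b) finding a point with $\phi\le\varepsilon$ under Assumptions A1 and A3, with $\kappa=2\gamma$ and $\varepsilon\le\gamma$;*

*(c) finding a point with $\operatorname{sl}f\le\gamma$, where $\nabla^pf$ is $\beta$-Hölder continuous with constant $L$.*

*Proof:* Theorem 3.1 gives the upper bounds in (a) and (b). For (c), use Algorithm 2.1 with $f$ in place of $\phi$ and with its Taylor polynomials as models, and stop Algorithm 2.3 at $x^1$. Inequalities (3)–(7) still hold, and (6) gives $\operatorname{sl}f(x^1)\le\gamma/2+Lr^{\nu-1}\le\gamma$.

Theorem 3.2 and Markov's inequality give the lower bound in (b). They also give it in (c), since $\operatorname{sl}g\le\gamma$ implies $g\le0$ for $g\in\mathcal G(L,\gamma)$. For (a), add to $g$ the constant $\varepsilon+L\sqrt n$. The $(\varepsilon,\gamma)$-solutions are then exactly the points with $\operatorname{sl}g\le\gamma$. □

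## 4 Proof of the lower bound

We first work in a long tube with coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$, and call $s$ the time. The hard function is $s-2H(s,y)$, where $H$ is a sum of moving bumps whose total height is about $s$. The bumps produce a valley. Along its center the function decreases with $s$, while on its flat terraces the function increases with $s$. A part of the valley that does not contain the center can therefore die out without creating a stationary point.

Each bump periodically expands into a thin spherical shell, all of which dies except for one random spot. Until then, that spot is indicated only by a narrower bump that travels inside the shell and is protected in the same way. The thinness of the shells and their random launch times make the volume of the tube small enough to match Theorem 3.1.

In this section, $c$ and $C$ denote positive constants that depend only on $n$, $p$, and $\beta$. Bounds on derivatives of order $k$ are meant for $1\le k\le p+1$.

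### 4.1 Scales

Condition (1) allows us to fix $\theta$ with $\nu^{-1/2}<\theta<(n-1)/(n+\nu)$. Then

$$\frac\theta\nu<\frac1\nu<\frac1\nu+\frac\theta{n-1}<\frac1\nu+\frac{1+1/\nu}{n-1}<\frac1{\nu\theta}<\theta<1.\tag{8}$$

Let $P_*$ be a large constant and let $t$ be a sufficiently large power of two. Starting from $t$, repeatedly replace the current number $P$ by the smallest power of two not less than $P^\theta$, as long as the result is at least $P_*$. Label the numbers obtained $P_1<\dots<P_{J+1}=t$. Then $P_*\le P_1\le P_*^{1/\theta}$.

Put $w_j=P_{j+1}^{1/\nu}$ for $0\le j\le J$. Put $\delta_j=2^{-j-2}$ for $1\le j<J$ and $\delta_J=1/4$, so that $\sum_j\delta_j\le1/2$. For $1\le j\le J$, define

$$A_j=\delta_jP_j,\qquad\left(\frac{\Lambda_j}{w_j}\right)^{n-1}=\frac{P_j}{\delta_j},\qquad\left(\frac{\lambda_j}{w_j}\right)^{n-1}=\frac{w_jP_{j+1}}{\delta_j^4}.\tag{9}$$

Write $a\ll b$ for $100a\le b$. If $P_*$ is large enough, then

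$$\begin{aligned}&w_{j-1}\ll w_j\ll\Lambda_j\ll\lambda_j\ll\delta_jA_j&&(1\le j\le J),\\&\lambda_j\ll w_{j+1}\ll A_j,\qquad P_j\ll A_{j+1}&&(1\le j<J).\end{aligned}\tag{10}$$

Indeed, up to constants and fixed powers of $2^j$, the numbers $w_{j-1},w_j,\Lambda_j,\lambda_j,w_{j+1},P_j,A_{j+1}$ are the powers of $P_{j+1}$ whose exponents are listed in (8). The powers of $2^j$ are negligible because $\log P_j$ grows geometrically from $\log P_*$. We fix such a $P_*$. Then $P_1\le C$ and $1\le w_0\le C$, while $P_J$ and $\lambda_J$ are $o(t)$.

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,1)$, and $\psi(v)+\psi(1-v)=1$. Let $\Psi(v)=\int_0^v\psi$, so that $\Psi(v)=v-1/2$ for $v\ge1$. The *round bump* with center $o$ and radius $\rho$ is

$$B_{o,\rho}(y)=\psi(2-\|y-o\|/\rho).$$

It equals one on $\mathbb B(o,\rho)$ and vanishes outside $\mathbb B(o,2\rho)$.

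### 4.2 One level

Fix a *level* $j\in\{1,\dots,J\}$ and omit its index. Divide the time axis into *stages* $[iP,(i+1)P)$, $i\ge0$. In stage $i$, use the local time $u=s-(i+1)P+A$. Thus $u$ is negative except in a final interval of length $A$.

Each stage receives from the previous one a position $a$ and a launch time $u_0$. For the first stage, $a=0$ and $u_0=0.2A$. Each stage draws three uniformly distributed random variables:

- a displacement $b$ with $\Lambda/2\le\|b\|\le\Lambda$;
- the position $a'\in\mathbb B(0,\lambda)$ for the next stage;
- the launch time for the next stage, in $[0.2A,0.3A]$.

All draws, over all stages and levels, are independent. Within a stage, define

$$R=w\,\Psi\!\left(\frac{\delta(u-u_0)}w\right),\qquad\vartheta=\psi\!\left(\frac{10u}A-6\right),\qquad\varrho=R-w\,\Psi\!\left(\frac12+\frac{R-\|b\|}w\right),$$

$$U=\psi\!\left(2-\frac{\|y-a\|-R}w\right),\qquad K=\psi\!\left(3+\frac{\sqrt{\|y-a\|^2+w^2}-R}w\right)\psi\!\left(\frac{2\Lambda-R}w\right),$$

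$$D=B_{(1-\vartheta)(a+b)+\vartheta a',\,w}(y).$$

The bump of this level and its center are

$$\hat X=KU+(1-K)D,\qquad o=a+\varrho\,\frac b{\|b\|}+\vartheta\,(a'-a-b).$$

Here $U$ describes an expanding ball, $KU$ is the shell, and $D$ is the surviving spot. The shell depends only on $a$ and $u_0$.

**Lemma 4.1** *The functions $o(s)$ and $\hat X(s,y)\in[0,1]$ are smooth and have the following properties.*

*(a) $\|o^{(k)}\|\le C\delta w^{1-k}$ and $\|\nabla^k\hat X\|\le Cw^{-k}$. All derivatives of $\hat X$ vanish where $\hat X\in\{0,1\}$.*

*(b) $\hat X=B_{o,w}$ unless $0.2A<u<0.4A$. Moreover, $o=a$ for $u\le0.2A$ and $o=a'$ for $u\ge0.7A$.*

*(c) $\hat X=1$ on $\mathbb B(o,w)$, and $\hat X=0$ for $\|y\|\ge2\lambda$.*

*(d) $\partial_s\hat X\le\|\nabla_y\hat X\|$ for $u\le0.4A$.*

*(e) Fix $(s,y)$. In every stage except the first, $\Pr(\hat X>0)\le C\delta_j/P_{j+1}$. In every stage, $\Pr(D>0\mid a,u_0)\le C\delta_j/P_j$.*

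*Proof:* For $u\le0.2A$ we have $R=\varrho=0$ and $K=1$. For $u\ge0.4A$, (10) gives $R\ge2\Lambda$, so $K=0$ and $\varrho=\|b\|$. This proves (b) and the smoothness across stages.

The bounds in (a) follow from the chain rule and $\lambda\le\delta A$. Note that $U$ is locally constant near $y=a$. For the last claim in (a), consider the expressions $\hat X=KU+(1-K)D$ and $1-\hat X=K(1-U)+(1-K)(1-D)$. Every factor in them vanishes to infinite order at its zeros.

For (c), if $KU>0$, then

$$R<2\Lambda\quad\text{and}\quad R-4w<\|y-a\|<R+2w.\tag{11}$$

This and the definition of $D$ give the bound on the support. Now let $u\le0.4A$ and $y\in\mathbb B(o,w)$. Since $0\le\varrho\le R$, we have $U=1$. If $R\le\|b\|+w/2$, then $\varrho\ge R-w/2$, and so $K=1$. Otherwise $o=a+b$, and so $D=1$. In both cases $\hat X=1$. For $u\ge0.4A$, use (b).

For (d), note that $K$ is nonincreasing in $s$ and that $D$ is independent of $s$ in this range. Where $\|y-a\|\le R+w$, we have $\hat X=1-(1-K)(1-D)$, so $\partial_s\hat X\le0$. Where $\|y-a\|>R+w$, the first factor of $K$ equals one. If also $K<1$, then $\|y-a\|>2\Lambda$ and hence $D=0$. Thus in this region $\hat X=KU$, with $K$ independent of $y$, and

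$$\partial_s\hat X\le K\partial_sU\le K\|\nabla_yU\|=\|\nabla_y\hat X\|.$$

For (e), one of the weights $\vartheta$ and $1-\vartheta$ is at least $1/2$. The randomness of $b$ or $a'$ gives $\Pr(D>0\mid a,u_0)\le C(w/\Lambda)^{n-1}$. After the first stage, the randomness of $a$ or $a'$ gives $\Pr(D>0)\le C(w/\lambda)^{n-1}$.

By (11), the inequality $KU>0$ requires either $\|y-a\|\le2w$, or both $\|y-a\|\le3\Lambda$ and $\big|\delta(u-u_0)-\|y-a\|\big|\le5w$. Given $a$, the last event has probability at most $100w/(\delta A)$. Therefore, by (9),

$$\Pr(\hat X>0)\le C\left(\frac w\lambda\right)^{n-1}+C\left(\frac\Lambda\lambda\right)^{n-1}\frac w{\delta A}\le\frac{C\delta_j}{P_{j+1}}.\qquad\square$$

### 4.3 Nesting the levels

Each level is carried by the center of the level above it. Put $\bar o_j=o_j+\dots+o_J$, with $\bar o_{J+1}=0$ and $\bar o_0=\bar o_1$. Define

$$X_0=B_{\bar o_0(s),w_0}(y),\qquad X_j(s,y)=\hat X_j(s,y-\bar o_{j+1}(s))\quad(1\le j\le J).$$

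Since $\sum_j\delta_j\le1/2$, we have $\|\bar o_j^{(k)}\|\le Cw_j^{1-k}$ and $\|\nabla^kX_j\|\le Cw_j^{-k}$. By (10) and Lemma 4.1(c), at every time,

$$\{X_{j-1}>0\}\subset\mathbb B(\bar o_j,w_j/50)\subset\mathbb B(\bar o_j,w_j)\subset\{X_j=1\}.\tag{12}$$

In particular, $\|\bar o_j-\bar o_0\|\le w_j/50$.

Height will be created at level zero and passed upward. The *window* of a level-$j$ stage is its final part $u\ge A_j-3w_j$. By (10) and Lemma 4.1(b), during this window $X_{j-1}$ and $X_j$ are round and $\bar o_{j-1}-\bar o_j$ is constant. Outside the windows, put $Y_j=X_{j-1}$. In a window, put

$$Y_j=B_{(1-\alpha)\bar o_{j-1}+\alpha\bar o_j,\ (1-\alpha)w_{j-1}+\alpha w_j},\qquad\alpha=\psi\!\left(2+\frac{u-A_j}{w_j}\right).$$

Thus $Y_j=X_{j-1}$ at the beginning of a stage, and $Y_j=X_j$ near its end. A convex combination of two nested balls lies between them, so

$$X_{j-1}=1\ \Rightarrow\ Y_j=1,\qquad X_j=0\ \Rightarrow\ Y_j=0.\tag{13}$$

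Let $s_0=s$, $s_j=P_j\lfloor s/P_j\rfloor$ for $1\le j\le J$, and $s_{J+1}=0$. For $0\le s\le Ct$, define

$$H=X_0+\sum_{j=0}^J(s_j-s_{j+1})X_j+\sum_{j=1}^JP_jY_j,\qquad E=s-2H.\tag{14}$$

All the coefficients in $H$ are nonnegative. By (12) and (13),

$$sX_0\le H\le s+3P_J,\qquad H=0\ \text{ for }\|y\|\ge2\lambda_J.\tag{15}$$

**Lemma 4.2** *The function $H$ is smooth and has the following properties.*

*(a) At each point there is $\omega\in[1,\lambda_J]$ such that $\|\nabla^kH\|\le C\omega^{\nu-k}$ for $1\le k\le p+1$.*

*(b) At each point, at least one of the following alternatives holds:*

$$\|\nabla_yE\|\ge c;\qquad\partial_sE\ge\tfrac14;\qquad\partial_sE\le-\tfrac14\ \text{ and }\ X_0\ge\tfrac34.$$

*Proof:* Rewrite (14) as

$$H=(1+s)X_0+\sum_{j=1}^J\big[s_j(X_j-X_{j-1})+P_jY_j\big].$$

On both sides of $s=iP_j$, the $j$th bracket equals $iP_jX_j-(i-1)P_jX_{j-1}$. Hence $H$ is smooth, and its derivatives may be computed from (14) using right derivatives in $s$.

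Call one of the bumps $X_j,Y_j$ *active* at a point if its value there lies in $(0,1)$. All derivatives of an inactive bump vanish. Of the coefficients in (14), only that of $X_0$ has a nonzero derivative. There are two cases.

*Case 1: some active bump is not round.* Then some $X_j$ with $j\ge1$ is active and has local time in $(0.2A_j,0.4A_j)$. Neither level $j$ nor level $j+1$ is in a window. Hence $Y_j=X_{j-1}$ and, if $j<J$, $Y_{j+1}=X_j$. By (12) and (13), no bump other than $X_j$ and $Y_{j+1}$ is active, and $X_0=0$.

The derivatives of $H$ are therefore those of $X_j$, multiplied by a coefficient in $[0,Cw_j^\nu]$. This proves (a) with $\omega=w_j$. Since $\bar o_{j+1}'$ is bounded, Lemma 4.1(d) gives

$$\partial_sH\le C\|\nabla_yH\|.\tag{16}$$

*Case 2: all active bumps are round.* Consider an active bump $B$ of radius $\rho$. Its coefficient is at most $C\rho^\nu$. The $k$th time derivatives of its center and radius are at most $C\rho^{1-k}$. Consequently,

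$$\|\nabla^kB\|\le C\rho^{-k},\qquad|\partial_sB|\le C\|\nabla_yB\|.$$

The center of $B$ is within $\rho/50$ of $\bar o_0$. Hence $\rho/2\le\|y-\bar o_0\|\le3\rho$, and $-\nabla_yB$ makes an angle smaller than $\pi/3$ with $y-\bar o_0$.

All active radii are thus comparable, and by (10) the number of active bumps is bounded. Part (a) follows by taking for $\omega$ any active radius, or $\omega=1$ if there is none. The terms obtained by differentiating the coefficient of $X_0$ are bounded, and they occur only where $X_0>0$, in which case $\omega\le C$.

By the bound on the angles, $\|\nabla_yH\|$ is at least half the sum of the norms of the $y$-gradients of the terms in (14). Therefore

$$|\partial_sH-X_0|\le C\|\nabla_yH\|,\qquad\|\nabla_yH\|\ge\tfrac12\|\nabla_yX_0\|.\tag{17}$$

To prove (b), suppose that $\|\nabla_yH\|$ is below a sufficiently small constant. In Case 1, (16) gives $\partial_sE\ge1/4$. In Case 2, the second inequality in (17) excludes $X_0\in[1/4,3/4]$, because $w_0\le C$. The first gives $|\partial_sE-(1-2X_0)|\le1/4$. So the second or the third alternative holds. □

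### 4.4 Unpredictability

A time $\tau\ge0$ is *quiet* if its local time is negative at every level. Quiet times occupy at least half of each level-$J$ stage, since $\sum_j\delta_j\le1/2$. Let $\mathcal F_\tau$ be the $\sigma$-algebra generated by the draws of the stages completed by time $\tau$. Define

$$\pi(v)=\frac Ct+\mathbf 1_{[0,P_1]}(v)+C\sum_{j=2}^J\frac{\delta_{j-1}+\delta_j}{P_j}\,\mathbf 1_{[0,P_j]}(v).$$

Then

$$\int_0^t\pi(s-\tau)\,d\tau\le C\quad\text{for every }s.\tag{18}$$

The *jet* of $H$ at a point is the collection of its value and all its derivatives there.

**Lemma 4.3** *Let $\tau$ be quiet. For every $(s,y)$ there is an $\mathcal F_\tau$-measurable guess for the jet of $H$ at $(s,y)$ that is wrong with conditional probability at most $\pi(s-\tau)$. If $s-\tau\ge P_J$, the guess is zero.*

*Proof:* Let $\tau_j$ be the time at which the level-$j$ stage containing $\tau$ reaches local time $0.1A_j$. If $s<\tau_j$ for all $j$, the jet is determined by $\mathcal F_\tau$.

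Otherwise, let $j$ be the highest level with $s\ge\tau_j$. For $l>j$, the functions $\bar o_l$ and $X_l$ are determined by $\mathcal F_\tau$ near time $s$, and $Y_l=X_{l-1}$. It remains to guess the bumps $X_l$ and $Y_l$ with $l\le j$. If $j<J$, we also have $s-\tau\le P_{j+1}$.

Suppose first that $s$ lies in a later level-$j$ stage than $\tau$. The variables $a,u_0,b,a'$ of that stage are independent of $\mathcal F_\tau$ and of the higher levels. By Lemma 4.1(e), $X_j(s,y)=0$ except with conditional probability at most $C\delta_j/P_{j+1}$. When $X_j(s,y)=0$, all the remaining bumps have zero jets, by (12) and (13). We guess that they do. If $s-\tau\ge P_J$, this case applies with $j=J$, and the guess for $H$ is zero.

Suppose now that $s$ and $\tau$ lie in the same level-$j$ stage, so that $s-\tau\le P_j$. If $j=1$, then $\pi(s-\tau)\ge1$ and any guess will do. If $j\ge2$, then $s-\tau\ge0.1A_j\ge P_{j-1}$, so $s$ lies in a later level-$(j-1)$ stage than $\tau$.

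Apply the first part of Lemma 4.1(e) at level $j-1$, conditionally on the higher levels, and the second part at level $j$. Except with conditional probability at most $C(\delta_{j-1}+\delta_j)/P_j$, both $X_{j-1}$ and the translated spot $D$ of level $j$ vanish at $(s,y)$. In that event, the bumps with index below $j$ have zero jets. So does $Y_j$, which equals $X_{j-1}$ outside the window and vanishes with $D$ inside it. Finally, $X_j$ has the jet of the translated shell $KU$, which is determined by $\mathcal F_\tau$. This gives the required guess. □

### 4.5 Folding the tube into a cube

From now on, $\lambda=\lambda_J$, and points of $\mathbb R^n$ are written $x=(x_1,x')$.

**Lemma 4.4** *There are numbers $S$, $\ell$, and $\Gamma$ with*

$$t\le S\le Ct,\qquad\lambda\le\ell\le C(t\lambda^{n-1})^{1/n},\qquad1\le\Gamma\le Ct/\ell,$$

*and a smooth embedding $\Xi$ of $[0,S]\times\mathbb B(0,5\lambda)$ into $Q=[0,\ell]\times[-\ell/2,\ell/2]^{n-1}$, with the following properties.*

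*(a) The $k$th derivatives of $\Xi$ and $\Xi^{-1}$ are at most $C\lambda^{1-k}$.*

*(b) $\partial_s\Xi_1\ge1/\Gamma$.*

*(c) $\Xi(0,y)=(0,y)$ and $\Xi_1(S,y)=\ell$. The image does not meet the lateral faces of $Q$.*

*Proof:* For an integer $G\ge2$, take a Hamiltonian path in the grid $\{1,\dots,G\}^n$ that traverses the layers $x_1=1,\dots,G$ in order. Extend it vertically to heights $0$ and $G+1$, and translate it so that it starts at the origin. Round each corner, within distance $1/4$ of its vertex, with a fixed smooth convex planar arc.

This gives a unit-speed curve $\xi_0$ of length $S_0\in[G^n/2,2G^n]$. Its derivatives are bounded, its first coordinate is nondecreasing, and

$$\|\xi_0(s)-\xi_0(s')\|\ge c\min\{|s-s'|,1\}.$$

Put $\xi(s)=\xi_0(s)+3Gs\,e_1/S_0$. The added drift can only increase distances, so $\xi$ satisfies the same inequality. It ends at height $4G+1$.

Let $\mathbf t$ be the unit tangent of $\xi$. Let $V$ be the orthonormal normal frame determined by $V'=-\mathbf t(\mathbf t')^TV$ and $V(0)=(e_2,\dots,e_n)$. The map $\Xi_0(s,y)=\xi(s)+V(s)y$ satisfies

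$$\partial_s\Xi_0=\big(\|\xi'\|-(\mathbf t')^TVy\big)\mathbf t.$$

Restrict it to $\|y\|\le\rho_0$, where $\rho_0<1$ is a small constant. The first component of $\partial_s\Xi_0$ is then at least $\xi_1'/2\ge G/S_0$. By the inverse function theorem, $\Xi_0$ is a local diffeomorphism, with uniform bounds on neighborhoods of uniform size. Two points with the same image have $|s-s'|\le C\rho_0$, so $\Xi_0$ is injective when $\rho_0$ is small. Its end sections are horizontal.

Set $\varsigma=5\lambda/\rho_0$ and $G=\lceil(2t/\varsigma)^{1/n}\rceil$. The claims hold for

$$\Xi(z)=\varsigma\,\Xi_0(z/\varsigma),\qquad S=\varsigma S_0,\qquad\ell=\varsigma(4G+1),\qquad\Gamma=S_0/G.\qquad\square$$

By (9), $t\lambda^{n-1}=4^4t^2w_J^n$. Since also $\lambda=o(t)$, we obtain

$$\ell\le Ct^{\frac1\nu+\frac2n},\qquad\ell=o(t).\tag{19}$$

### 4.6 Proof of Theorem 3.2

*The function.* Let $\chi=B_{0,2\lambda}$. Define $f$ on $Q$ by

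$$f(x)=\chi(y)\,s+(1-\chi(y))\,\Gamma x_1-2H(s,y)\quad\text{if }x=\Xi(s,y),$$

and by $f(x)=\Gamma x_1$ outside the tube. This function is smooth. For $\|y\|\le2\lambda$ we have $f\circ\Xi=E$. For $\|y\|>2\lambda$ we have $\partial_s(f\circ\Xi)\ge1$, by (15) and Lemma 4.4(b).

Call a point *terminal* if it lies in the tube with $s=S$ and $X_0\ge3/4$. At every nonterminal point with $x_1>0$, the slope of $f$ on $Q$ is at least some constant $c_1\in(0,1]$. Outside the tube, this is seen by decreasing $x_1$. Inside it, one changes $y$, decreases $s$, or increases $s$, according to the alternatives of Lemma 4.2(b). These motions remain in $Q$, and $\Xi'$ is bounded. Define

$$g_0(x)=f(x)+\frac{c_1}2\sqrt{1+\|x'\|^2}+\frac t4.$$

At the same points, the slope of $g_0$ is at least $c_1/2$.

On the face $x_1=0$, we have $f=-2H(0,x')$. This is a nondecreasing function of $\|x'\|$, because all bumps are initially round and centered at the origin. If $\|x'\|\ge1$, moving toward the origin shows that $\operatorname{sl}g_0\ge c_1/(2\sqrt2)$. If $\|x'\|<1$, then $\partial_sE(0,x')=-1$ and $\partial_s\Xi(0,x')$ is vertical, so $\operatorname{sl}g_0\ge c$.

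By (15), $f\le-S/2$ at the terminal points. By (19), $g_0<0$ at these points for large $t$. Outside the tube, $g_0>0$. Thus $g_0$ takes both signs, and there is a constant $c_2>0$ such that

$$\operatorname{sl}g_0\ge c_2\quad\text{wherever }g_0>0.\tag{20}$$

Since $f\ge-2H$, (15) also shows that, for large $t$,

$$g_0(x)\le t/16\quad\Longrightarrow\quad x=\Xi(s,y),\quad H(s,y)>0,\quad s\ge t/16.\tag{21}$$

*Smoothness.* Suppose that a smooth function $q$ on $Q$ has, at each point, a scale $\omega>0$ with $\|\nabla^kq\|\le C\omega^{\nu-k}$ for $k=p,p+1$. Then $\nabla^pq$ is $\beta$-Hölder continuous with constant $4C$.

To see this, consider a segment of length $v$. Wherever $\|\nabla^pq\|>Cv^\beta$, we have $\omega>v$, and hence $\|\nabla^{p+1}q\|\le Cv^{\beta-1}$. If this occurs on the whole segment, integration gives the claim. Otherwise, integrate from each endpoint to the nearest point at which $\|\nabla^pq\|\le Cv^\beta$. This bounds $\|\nabla^pq\|$ by $2Cv^\beta$ at both endpoints, which again gives the claim.

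Apart from an affine function, $g_0$ consists of three terms, and this observation applies to each of them:

- for $-2H\circ\Xi^{-1}$, use Lemma 4.2(a), Lemma 4.4(a), and $\omega\le\lambda$;
- for $\chi(y)(s-\Gamma x_1)$, the $k$th derivatives are at most $Ct\lambda^{-k}\le C\lambda^{\nu-k}$;
- for the square root, take $\omega=1$.

Hence $\nabla^pg_0$ is $\beta$-Hölder continuous with constant $C$. The same estimates and $t\le\ell^\nu$ give $\|\nabla g_0\|\le C\ell^{\nu-1}$.

*Number of evaluations.* Fix a deterministic algorithm that makes at most $N$ evaluations of the random function $g_0$, and count its output as one more evaluation. Say that it *succeeds* if its output satisfies $g_0\le t/16$. The answers outside the tube are not random. The answers inside it are determined by the jet of $H$.

Fix a quiet $\tau\in[0,t/32]$. Give the point $\Xi(s,y)$ the weight $\pi(s-\tau)$, and give weight zero to points outside the tube. Let $W_\tau$ be the total weight of the points that the algorithm evaluates.

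Consider also a simulated run, in which the algorithm receives the guesses of Lemma 4.3 as answers. Cut this run off just before its total weight exceeds $1/8$. The resulting list of points is $\mathcal F_\tau$-measurable. By the union bound, all the guesses on this list are correct with probability at least $7/8$.

If they are all correct and $W_\tau\le1/8$, induction on the evaluations shows that the true run coincides with the simulated one and is never cut off. The guess at the output is then correct. In that case the algorithm fails: by (21), a successful output has $H>0$ and $s-\tau\ge t/32\ge P_J$, whereas the guess at such a point is zero. By Markov's inequality,

$$\Pr(\text{success})\le\tfrac18+8\,\mathbb E\,W_\tau.$$

Average this inequality over the quiet times in $[0,t/32]$, which have measure at least $t/64$. The true run does not depend on $\tau$, so (18) gives

$$\Pr(\text{success})\le\frac18+\frac{C(N+1)}t\le\frac14\qquad\text{if }N\le ct.\tag{22}$$

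Averaging over the seed extends (22) to randomized algorithms. For each such algorithm, the probability of success is therefore at most $1/4$ on some realization of $g_0$.

*Scaling.* For $x\in[0,1]^n$, put

$$g(x)=\mu\,g_0\big(\ell x-\ell(0,\tfrac12,\dots,\tfrac12)\big),\qquad\mu=c_3L\ell^{-\nu}.$$

For a small constant $c_3$, the function $g$ satisfies the smoothness requirements of $\mathcal G(L,\gamma)$. By (19) and (20), its slope wherever $g>0$ is at least

$$c_2\mu\ell=c_2c_3L\ell^{1-\nu}\ge c_4L\,t^{-1/\zeta(n)}.$$

Choose for $t$ the largest power of two for which the last quantity is at least $2\gamma$. Then $g\in\mathcal G(L,\gamma)$ and $t\ge c(L/\gamma)^{\zeta(n)}$. In particular, $t$ is as large as required when $\gamma/L$ is small. Moreover, (19) gives $\mu t/16\ge\gamma t/(8c_2\ell)\ge\gamma$. Thus $g\le\gamma$ implies $g_0\le t/16$, and (22) completes the proof. □

## 5 Illustrative examples

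**Example 1.** Consider stationary points of a function with Lipschitz gradient on $[0,1]^n$. Table 1 compares the exponents of $1/\gamma$, ignoring logarithmic factors. The new exponent is smaller than the other three for every $n\ge3$.

| $n$ | Gradient descent | Grid and descent [14] | Cut and flow [6] | Algorithm 2.1 | Proved optimal |
|---|---|---|---|---|---|
| 3 | 2 | 6/5 | 1 | 6/7 | no |
| 4 | 2 | 4/3 | 6/5 | 1 | no |
| 9 | 2 | 18/11 | 8/5 | 18/13 | yes |
| 12 | 2 | 12/7 | 22/13 | 3/2 | yes |

Table 1: Exponents for $p=\beta=1$.

**Example 2.** Consider problem (2) on $[0,1]^{12}$ under Assumption A3, with $\beta=1$ and $\varepsilon$ in the range of Corollary 3.1(b). For $p=1,2,3$, the optimal exponents of $1/\kappa$ are $3/2$, $1$, and $4/5$. The corresponding values of $\nu/(\nu-1)$ are $2$, $3/2$, and $4/3$. Thus, although the dependence on $\varepsilon$ found in [4] is the same for every $p$, higher smoothness and higher-order models reduce the dependence on $\kappa$.

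**Example 3.** Suppose that the cheap constraints require the atoms to form $k$ rigid noncollinear molecules in a bounded container. Assumption A2 then holds with $d=6k$. The exponent in Theorem 3.1 depends on the number of molecules, but not on the number of atoms.

## 6 Final remarks

Over a fixed compact cheap set, the exponent $\nu/(\nu-1)$ of regularization methods can always be improved. On the other hand, $\zeta(n)$ tends to $\nu/(\nu-1)$ as $n$ grows. By Theorem 3.2, no smaller exponent is valid in all dimensions, even with bounded cheap constraints and gradient domination.

These statements concern evaluations only. The bound for Algorithm 2.1 contains a factor that is exponential in $n$, its subproblems may be hard, and no claim is made about its practical efficiency.

The lower bound has been proved for cubes whose dimension satisfies (1). Some restriction is necessary, since for $n=\nu=2$ the optimal exponent is $1/2$, whereas $\zeta(2)=2/3$. The optimal exponents in the other small dimensions, on curved cheap sets, and for deterministic algorithms are not determined in this work.
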